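# The Price of Universality in Nonparametric Decentralized Sequential Detection over a Noisy MAC

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $L$ local nodes tests a known null distribution against an unknown alternative. The nodes report to a fusion center over a peak-limited Gaussian multiple access channel without feedback. We study the factor by which ignorance of the alternative must increase the detection delay, in the worst case, as the false alarm probability tends to zero. For a centralized test this factor is one. Here it depends on what the nodes know about the false alarm level and the noise variance at the fusion center. If they know neither, it is exactly $2L$. If they know one of the two, it is $(1+o(1))\big(\frac2\pi\log\log L\big)^2$. If they know both, it is at most $2$, but in general greater than one. The lower bounds cover all causal local rules. One algorithm, based on a universal source code and valid for general alphabets, gives all the upper bounds. We also characterize the delay profiles achievable by local rules that do not depend on the false alarm level.

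## I. Introduction

In decentralized sequential detection, local nodes report on their observations until a fusion center (FC) has enough evidence to decide. For known distributions and noiseless links, asymptotically optimal tests are given in [3], [4]. Noisy parallel links are treated in [5]. In [2], [6] the nodes transmit simultaneously over a multiple access channel (MAC). Amplitudes then add, so $k$ nodes sending the same symbol deliver $k^2$ times the energy of one node.

In spectrum sensing the alternative is usually unknown. At a single node this costs nothing to first order, because the length of a universal source code can replace the unknown log likelihood [7]. Sreedharan and Sharma [1] carried this idea to two-sided tests, continuous alphabets and a noisy MAC. They proved upper bounds on the delay and error probabilities of their decentralized algorithm. The local thresholds in that analysis are computed from the unknown divergences, and there is no lower bound that accounts for the channel. This leaves open whether a nonparametric network can be as fast as one that knows the alternative.

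Fixed sample size error exponents over noisy channels are studied in [8]–[10] for known distributions. Ling and Scarlett [11] give cut-set bounds for relaying a few bits through a noisy network. We borrow from them the idea of sending a confidence level in each of many independent blocks. Type-based multiple access [12] needs no knowledge of the distributions at the nodes, but concerns many identically distributed nodes with a fixed number of observations each. We know of no earlier determination of the loss due to an unknown alternative over a MAC.

In this paper we measure this loss by the worst-case ratio to the optimal delay for a known alternative, in the competitive minimax spirit of [13]. We find the ratio exactly when the nodes know neither the false alarm level nor the FC noise variance. We find its growth in $L$, with the sharp constant, when they know one of the two. This covers the information pattern of [1], where local thresholds depend on the error level and only the FC is assumed to know the noise distribution. When the nodes know both, we confine the ratio between absolute constants.

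The iterated logarithm has a simple source. When $k$ nodes carry the evidence, what matters at a node is whether its divergence exceeds a level proportional to $k$. The node does not know $k$. Hence about $m=\log L$ different threshold questions must be answerable from the sum of the same signals. Forster, Schmitt, Simon and Suttorp [14] showed that the optimal Euclidean margin for $m$ thresholds is asymptotic to $\pi/(2\log m)$; see also Mathias [15]. We show that the delay grows by the inverse square of this margin, and that the margin is attained under a peak constraint.

Section II gives the model. Section III presents and analyses the algorithm. Section IV gives a converse and characterizes the achievable delays. Section V contains the main theorem, and Section VI concludes. The longer proofs are in the appendices.

## II. Model

Node $l\in\{1,\dots,L\}$ observes i.i.d. $X_{1,l},X_{2,l},\dots$ in a standard Borel space, independently of the other nodes. Under $H_0$ their distribution is $P_{0,l}$, which is known and nonatomic. (Only the lower bounds use nonatomicity.) Under $H_1$ it is an unknown $P_{1,l}$ with
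$$d_l=D(P_{1,l}\|P_{0,l})<\infty .$$
Logarithms are natural. We write $\mathbf d=(d_1,\dots,d_L)$ and $|\mathbf d|=\sum_l d_l$, and compare vectors coordinatewise. For a fixed $\lambda\ge0$, let $\mathcal C$ be the class of alternatives $P_1$ with $\mathbf d\ne\mathbf 0$ and all $d_l\ge\lambda$. The case $\lambda>0$ is that of [1].

At time $k$, node $l$ transmits $Y_{k,l}\in[-b,b]$. This may be any measurable function of $X_{1,l},\dots,X_{k,l}$ and a private random seed. The FC receives
$$Y_k=\sum_{l=1}^L Y_{k,l}+Z_k ,$$
where the $Z_k$ are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of everything else. It stops at a time $N\ge1$ and decides. We put $h=|\log\alpha|$ and $\kappa=2b^2/\sigma^2$.

A *scheme* specifies, for each $(\alpha,\sigma)$, local rules and an FC rule with false alarm probability $P_{FA}\le\alpha$. Its normalized delay is
$$\mathcal T(P_1,\sigma)=\limsup_{\alpha\to0}\frac{E_1[N]}{h},$$
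provided the miss probability $P_{MD}$ under $P_1$ tends to zero. Otherwise we set $\mathcal T=\infty$.

The benchmark is the cut-set quantity
$$\Gamma(\mathbf d)=\min_{S\subseteq\{1,\dots,L\}}\Big\{\kappa|S|^2+\sum_{l\notin S}d_l\Big\}. \tag{1}$$
Proposition 1 shows that $1/\Gamma(\mathbf d)$ is the optimal normalized delay when $P_1$ is known. For $I\subseteq\{\alpha,\sigma\}$, the *price of universality* is
$$\rho_L(I)=\inf\ \sup_{\sigma>0,\ P_1\in\mathcal C}\ \Gamma(\mathbf d)\,\mathcal T(P_1,\sigma). \tag{2}$$
The infimum is over schemes whose local rules depend on $(\alpha,\sigma)$ only through the parameters in $I$. The FC always knows both.

| Notation | Meaning |
|---|---|
| $h,\ \kappa$ | $\log(1/\alpha)$ and $2b^2/\sigma^2$ |
| $\Gamma(\mathbf d)$ | Optimal rate of evidence for a known alternative |
| $\widehat W_{j,l},\ \hat a_{j,l}$ | Statistic and reported level of node $l$ for frame $j$ |
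| $x,\ R_x$ | Signal map and its rate |
| $F_j$ | FC statistic after $j$ reports |
| $C_n(\mathbf a,\mathbf a')$ | Cost under $H_0$ of imitating levels $\mathbf a$ through levels $\mathbf a'$ |

*Table I: Main notation.*

## III. Decentralized Detection

### A. Universal source code

Time is divided into frames. Frame $j$ has $j$ slots and ends at time $n_j=j(j+1)/2$.

At each node, fix finite partitions $\Pi_1,\Pi_2,\dots$, each refining the previous one, which together generate the $\sigma$-field. Let $X^{(q)}$ be the observations of frame $j$ quantized by $\Pi_q$. Let $P_c$ be the Krichevsky–Trofimov coding distribution [16] on the alphabet $\Pi_q$. Node $l$ computes
$$\widehat W_{j,l}=\log\sum_{q=1}^{j}2^{-q}\frac{P_c(X^{(q)})}{P_{0,l}(X^{(q)})}.$$
Let $\mathcal A_j=\{0,1/j,2/j,\dots,j\}$ and $M_j=|\mathcal A_j|=j^2+1$. The *level* $\hat a_{j,l}$ is the largest element of $\mathcal A_j$ not exceeding $\max(\widehat W_{j,l}/j,0)$.

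**Lemma 1.** *For $a\in\mathcal A_j$, $P_0(\hat a_{j,l}=a)\le e^{-ja}$. For each $P_1$ and $\epsilon\in(0,1)$ there are $C,\eta>0$ such that $P_1(\hat a_{j,l}<(1-\epsilon)d_l)\le Ce^{-\eta j}$ for all $j$.*

*Proof.* The first claim follows from $E_0[e^{\widehat W_{j,l}}]\le1$ and Markov's inequality.

For the second, we may assume $d_l>0$. The divergences of the quantized distributions increase to $d_l$ [18], so we can fix $q$ with $D(P^{(q)}_{1,l}\|P^{(q)}_{0,l})>(1-\epsilon)d_l$. For a string of length $j$ with empirical distribution $\hat P$, we have $-\log P_c\le jH(\hat P)+O(\log j)$ uniformly in the string [17, Ch. 6]. Hence
$$\widehat W_{j,l}/j\ge D(\hat P\|P^{(q)}_{0,l})-o(1).$$
This divergence is continuous in $\hat P\ll P^{(q)}_{0,l}$, and Hoeffding's inequality for $\hat P$ completes the proof. ∎

### B. Signal maps

A *signal map* $x$ is a family $\{x_l(a):1\le l\le L,\ a\ge0\}$ of $[-1,1]$-valued random variables on a common probability space. It describes the joint composition of the codewords used for the different levels. With $\|\cdot\|$ the $L^2$ norm, define
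$$K_x(\mathbf a,\mathbf a')=\frac\kappa4\Big\|\sum_l\big(x_l(a_l)-x_l(a'_l)\big)\Big\|^2,\qquad R_x(\mathbf d)=\inf_{\mathbf a\ge\mathbf d,\ \mathbf a'\ge\mathbf 0}\big\{|\mathbf a'|+K_x(\mathbf a,\mathbf a')\big\}. \tag{3}$$
The two terms in $R_x$ describe a false alarm: the data imitate levels $\mathbf a'$, and the noise turns the signal for $\mathbf a'$ into the signal for $\mathbf a$. Note that $0\le R_x\le\kappa L^2$.

A signal map yields deterministic codewords $x^{(j)}_l(a)\in[-1,1]^j$ for $a\in\mathcal A_j$. Draw $j$ independent copies of the family. By Hoeffding's inequality and a union bound, for some outcome all $(LM_j)^2$ empirical correlations are within
$$\epsilon_j=\sqrt{(4/j)\log(2LM_j)}$$
of their means. Fix such an outcome. The empirical version $K^{(j)}$ of $K_x$ then satisfies
$$|K^{(j)}(\mathbf a,\mathbf a')-K_x(\mathbf a,\mathbf a')|\le\kappa L^2\epsilon_j,\qquad \mathbf a,\mathbf a'\in\mathcal A_j^L. \tag{4}$$
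The codewords depend only on $x$ and $j$.

### C. Algorithm

The design parameter is a *schedule* $\{x^t:t>0\}$ of signal maps. Report $j$ uses the codewords of length $j$ of the map $x^{n_j/h}$. For a constant schedule, the local rules do not depend on $\alpha$.

(i) At the end of frame $j$, node $l$ computes $\hat a_{j,l}$.

(ii) It sends $b\,x_l^{(j)}(\hat a_{j,l})$ in the first $j$ slots of frame $j+1$. It sends $0$ in unused slots.

(iii) Let $g_j(\mathbf a)$ be the Gaussian density of these $j$ received symbols, given that the levels are $\mathbf a$. The FC computes $F_j=F_{j-1}+\xi_j$, where $F_0=0$ and
$$\xi_j=\log\frac{M_j^{-L}\sum_{\mathbf a\in\mathcal A_j^L}g_j(\mathbf a)}{\sum_{\mathbf a'\in\mathcal A_j^L}e^{-j|\mathbf a'|}g_j(\mathbf a')}. \tag{5}$$

(iv) The FC decides $H_1$ as soon as $F_j\ge h$. It decides $H_0$ if this has not happened by time $\lceil h^2\rceil$.

### D. Performance Analysis

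**Theorem 1.** *(1) For every schedule, $P_{FA}\le\alpha$.*

*(2) Fix $P_1$, $\sigma$ and $\epsilon\in(0,1)$. Let $r\ge0$ be Riemann integrable on $[0,T]$, with $r(t)\le R_{x^t}((1-\epsilon)\mathbf d)$ for $0<t\le T$ and $\int_0^Tr(t)\,dt>1$. Then $E_1[N]\le Th+o(1)$, and $P_{MD}=O(\alpha^\eta)$ for some $\eta>0$.*

*Proof.* See Appendix A. ∎

## IV. Achievable Delays

For each $l$ and $a\ge0$, fix any distribution $Q_{l,a}$ with $D(Q_{l,a}\|P_{0,l})=a$. One choice is $P_{0,l}$ conditioned on a set of probability $e^{-a}$. Let $Q_{\mathbf a}$ be the alternative with components $Q_{l,a_l}$.

Consider an arbitrary scheme. For every pair $(l,a)$, take an independent i.i.d. $Q_{l,a}$ stream with its own seed, and run the rule of node $l$ on it. Call the output at time $k$ $b\,u_{k,l}(a)$. Let $N(\mathbf a)$ be the stopping time when the channel is fed from the streams $(l,a_l)$. Define
$$C_n(\mathbf a,\mathbf a')=n|\mathbf a'|+\frac\kappa4\sum_{k=1}^n\Big(\sum_l\big(u_{k,l}(a_l)-u_{k,l}(a'_l)\big)\Big)^2 . \tag{6}$$
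This is nondecreasing in $n$.

**Lemma 2.** *If $\mathcal T(Q_{\mathbf a},\sigma)<\infty$, then for all $\mathbf a'\ge\mathbf 0$ and $\epsilon>0$,*
$$P\big(C_{N(\mathbf a)}(\mathbf a,\mathbf a')>(1-\epsilon)h\big)\to1\quad\text{as }\alpha\to0 .$$

*Proof.* See Appendix B. ∎

We first justify the benchmark, by a cut-set argument of the usual kind (cf. [11]).

**Proposition 1.** *For given $P_1$ and $\sigma$, the infimum of $\mathcal T(P_1,\sigma)$ over all schemes is $1/\Gamma(\mathbf d)$. It is approached by local rules that depend on neither $\alpha$ nor $\sigma$.*

*Proof.* Take $Q_{l,d_l}=P_{1,l}$. Obtain $\mathbf a'$ from $\mathbf d$ by setting to zero the coordinates in a minimizing set $S$ of (1). Then $C_n(\mathbf d,\mathbf a')\le n\Gamma(\mathbf d)$. If $\mathcal T<\infty$, Lemma 2 gives
$$P\big(\Gamma(\mathbf d)N(\mathbf d)>(1-\epsilon)h\big)\to1, \tag{7}$$
which proves the lower bound.

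For the upper bound, let $x_l(a)=1$ if $a\ge(1-\epsilon)d_l$ and $x_l(a)=-1$ otherwise. Considering $S=\{l:a_l'<(1-\epsilon)d_l\}$ in (3) gives $R_x((1-\epsilon)\mathbf d)\ge(1-\epsilon)\Gamma(\mathbf d)$. Apply Theorem 1. ∎

The next result shows that, among local rules that do not depend on $\alpha$, nothing is lost by using the algorithm of Section III. When $\Sigma$ is a single point, it covers nodes that know $\sigma$.

**Theorem 2.** *Let $\Sigma\subseteq(0,\infty)$. For $\sigma\in\Sigma$, let $r_\sigma:[0,\infty)^L\to[0,\infty)$ be nondecreasing and continuous, with $r_\sigma(\mathbf 0)=0$. The following are equivalent.*

*(a) Some scheme whose local rules depend on neither $\alpha$ nor $\sigma$ has $\mathcal T(P_1,\sigma)\le1/r_\sigma(\mathbf d)$ for all $P_1$ and all $\sigma\in\Sigma$.*

*(b) Some signal map $x$ has $R_x\ge r_\sigma$ for every $\sigma\in\Sigma$, with $R_x$ computed at that $\sigma$.*

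*The implication from (a) to (b) does not need continuity.*

*Proof.* See Appendix C. ∎

## V. The Price of Universality

**Theorem 3.** *Fix $\lambda\ge0$.*

*(a) For every $L\ge1$, $\rho_L(\emptyset)=2L$.*

*(b) For $I=\{\alpha\}$ and for $I=\{\sigma\}$,*
$$\lim_{L\to\infty}\frac{\rho_L(I)}{(\log\log L)^2}=\frac4{\pi^2}.$$

*(c) For every $L$, $\rho_L(\{\alpha,\sigma\})\le2$. If $L\ge2$ and $\lambda=0$, then $\rho_L(\{\alpha,\sigma\})\ge86/85$.*

*Proof.* See Appendix E for the upper bounds and Appendix F for the lower bounds. ∎

The proof rests on two geometric lemmas. Their constants are those of [14], [15]. We include proofs because we need two further properties. The vectors in Lemma 3 must be $\pm1$-valued, to meet the peak constraint. The distributions in Lemma 4 must not depend on the vectors.

**Lemma 3.** *For each $m\ge1$ there are $\pm1$-valued random variables $v_0,\dots,v_m$ and square integrable $w_1,\dots,w_m$ such that, for $1\le i,s\le m$,*
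$$\langle w_s,v_i-v_{i-1}\rangle=\mathbb I\{i=s\},\qquad \|w_s\|\le\gamma_m:=\frac1{2m}\sum_{j=1}^m\frac1{\sin\frac{\pi(2j-1)}{4m}}=\frac{\log m}\pi+O(1).$$

**Lemma 4.** *For large $m$ there are a number $\delta_m=(\pi+o(1))/\log m$, a set $\mathcal S\subseteq\{1,\dots,m-1\}$, and distributions $\mu_s$ on $\{s+1,\dots,m\}$ and $\nu_s$ on $\{1,\dots,s\}$ for $s\in\mathcal S$, with the following property. For any $v_1,\dots,v_m$ in the unit ball of a Hilbert space, some $s\in\mathcal S$ satisfies*
$$\Big\|\sum_i\big(\mu_s(i)-\nu_s(i)\big)v_i\Big\|\le\delta_m .$$

*Proof of Lemmas 3 and 4.* See Appendix D. ∎

**Remark 1.** The lower bounds never use that the FC rule is the same for different alternatives. They therefore hold even if the FC is told $P_1$. By the proof of Proposition 1, the loss disappears if each node is told its own $d_l$. Estimating $d_l$ does not have this effect, since the estimate can be wrong under $H_0$ on the rare events that determine $P_{FA}$.

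**Remark 2.** If $\lambda>0$, then $\Gamma(\mathbf d)\ge\Gamma(\lambda,\dots,\lambda)>0$ on $\mathcal C$. The truncation time in step (iv) can then be replaced by a sufficiently large multiple of $h$, with the same proofs. The test then stops within $O(|\log\alpha|)$ slots under both hypotheses.

### A. Example: Gaussian distribution

Let $P_{0,l}=\mathcal N(0,1)$ and $Q_{l,a}=\mathcal N(\sqrt{2a},1)$. The lower bounds use only the alternatives $Q_{\mathbf a}$. So Theorem 3 holds unchanged when the alternative is known to be a Gaussian shift and only the gains at the nodes are unknown. In cases (a) and (b), unknown gains already account for the whole price of a nonparametric alternative.

## VI. Conclusions

Over a noisy MAC, an unknown alternative increases the first-order delay, although it does not do so for a centralized test. The worst-case factor is $2L$ when the nodes know neither the error level nor the FC noise variance. It is asymptotically $(\frac2\pi\log\log L)^2$ when they know one of them. When they know both it is bounded, and we have not found its exact value. All results take $\alpha\to0$ first. The statistic (5) has exponentially many terms in $L$, and efficient versions for moderate $\alpha$ remain to be studied.

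## Appendix A: Proof of Theorem 1

(1) By Lemma 1 and independence of the nodes, the denominator in (5) is at least the density of the received block under $H_0$. The numerator is a probability density. Hence $E_0[e^{\xi_j}]\le1$. Different reports use disjoint observations and noise, so the $\xi_j$ are independent. Thus $e^{F_j}$ is a nonnegative supermartingale, and $P_0(\sup_jF_j\ge h)\le\alpha$.

(2) Fix $\epsilon'>0$ and write $r_j=r(n_j/h)$. Call report $j$ *bad* if $\xi_j<j(r_j-2\epsilon')$.

Given that the levels sent are $\mathbf a$, the variable $\log(g_j(\mathbf a)/g_j(\mathbf a'))$ is Gaussian with mean $jK$ and variance $2jK$, where $K=K^{(j)}(\mathbf a,\mathbf a')\le\kappa L^2$. So it is at least $j(K-\epsilon')$ for all $\mathbf a'$, except with probability at most $M_j^L\exp(-j\epsilon'^2/(4\kappa L^2))$. If also $\mathbf a\ge(1-\epsilon)\mathbf d$, then (3)–(5) give
$$\xi_j\ge j(r_j-\epsilon'-\kappa L^2\epsilon_j)-2L\log M_j .$$
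Together with Lemma 1, this shows that report $j$ is bad with probability at most $Ce^{-\eta' j}$, where $C$ and $\eta'>0$ do not depend on $h$.

Let $J=O(\sqrt h)$ be the number of reports received by time $Th$. Let $B$ be the total length of the bad ones among them. By independence, $E_1[e^{\eta' B}]\le(1+C)^J$, so
$$P_1(B>\epsilon'h)\le e^{-\eta'\epsilon'h+O(\sqrt h)}.$$
We always have $\xi_j\ge-L\log M_j$ and $r_j\le\kappa L^2$. Therefore
$$F_J\ge\sum_{j\le J}jr_j-2\epsilon'Th-\kappa L^2B-JL\log M_J .$$
The first term is $h$ times a Riemann sum converging to $\int_0^Tr>1$. The last term is $o(h)$. For small $\epsilon'$ and large $h$, it follows that $F_J\ge h$ whenever $B\le\epsilon'h$.

So $H_1$ is declared by time $Th$, except with probability $O(e^{-\eta h})$ for some $\eta>0$. Since $N\le\lceil h^2\rceil$, both claims follow. ∎

## Appendix B: Proof of Lemma 2

Let $P$ be the joint law of the streams $(l,a_l)$ and $(l,a'_l)$, their seeds, and the channel output, when the channel is fed from the streams $(l,a_l)$. Define $P'$ by two changes: the streams $(l,a'_l)$ are i.i.d. $P_{0,l}$, and the channel is fed from them. Under $P'$ the output has its $H_0$ distribution, so $H_1$ is declared with probability at most $e^{-h}$.

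Write $X'_{k,l}$ for the stream $(l,a_l')$, and put $\Delta_k=\sum_l(u_{k,l}(a_l)-u_{k,l}(a'_l))$. The log likelihood ratio of $P$ to $P'$ up to time $n$ is, $P$-a.s.,
$$\Lambda_n=\sum_{k\le n}\sum_l\log\frac{dQ_{l,a'_l}}{dP_{0,l}}(X'_{k,l})+\frac\kappa4\sum_{k\le n}\Delta_k^2+\frac b{\sigma^2}\sum_{k\le n}\Delta_kZ_k .$$
Under $P$, the first term is a random walk with integrable steps of mean $|\mathbf a'|$. The last term is a martingale with variance $O(n)$, uniformly in $\alpha$, because $|\Delta_k|\le2L$. By the strong law and Doob's inequality, for each fixed $T$,
$$\max_{n\le Th}|\Lambda_n-C_n(\mathbf a,\mathbf a')|/h\to0\quad\text{in probability.}$$
A change of measure gives
$$P\big(H_1\text{ is declared},\ N\le Th,\ \Lambda_N\le(1-\epsilon/2)h\big)\le e^{-\epsilon h/2}.$$
Also $P_{MD}\to0$, and $\limsup P(N>Th)\le\mathcal T/T$ by Markov's inequality. Hence
$$\limsup_{\alpha\to0} P\big(C_N\le(1-\epsilon)h\big)\le\mathcal T/T .$$
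Let $T\to\infty$. ∎

## Appendix C: Proof of Theorem 2

If (b) holds, use the constant schedule $x$. Theorem 1 gives $\mathcal T\le1/r_\sigma((1-\epsilon)\mathbf d)$ for every $\epsilon$, and continuity gives (a).

Now assume (a). For an integer $M$, choose $n\le M$ with probability proportional to $1/n$, and then $\tau$ uniformly in $\{1,\dots,n\}$, independently of the streams. Then $x^M_l(a)=u_{\tau,l}(a)$ is a signal map that depends on neither $\alpha$ nor $\sigma$. By (6),
$$|\mathbf a'|+K_{x^M}(\mathbf a,\mathbf a')=\frac{\sum_{n\le M}E[C_n(\mathbf a,\mathbf a')]/n^2}{\sum_{n\le M}1/n}. \tag{8}$$

Fix $\sigma\in\Sigma$, $\mathbf a'$, $\epsilon\in(0,1)$, and $\mathbf a$ with $r_\sigma(\mathbf a)>0$. Let $N_i$ be $N(\mathbf a)$ at $\alpha=e^{-i}$, and let $B_i=\{C_{N_i}>(1-\epsilon)i\}$. The process $C_n$ is nondecreasing and is the same for all $i$. Hence
$$C_n\ge(1-\epsilon)\sum_{i\le M}\mathbb I\{B_i,\ N_i\le n\}.$$
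Since $\sum_{N_i\le n\le M}n^{-2}\ge1/N_i-1/M$, the numerator in (8) is at least
$$(1-\epsilon)\Big(\sum_{i\le M}E\big[\mathbb I\{B_i\}/N_i\big]-1\Big).$$
By Cauchy–Schwarz, Lemma 2 and (a),
$$E\big[\mathbb I\{B_i\}/N_i\big]\ge\frac{P(B_i)^2}{E[N_i]}\ge\frac{r_\sigma(\mathbf a)-o(1)}{i}.$$
As $\epsilon$ is arbitrary, the lower limit of (8) as $M\to\infty$ is at least $r_\sigma(\mathbf a)$.

The finite-dimensional laws of $x^M$ live on compact cubes. They therefore all converge weakly along a fixed free ultrafilter on the integers $M$. The limits are consistent, and Kolmogorov's extension theorem gives a signal map $x$ with these laws. It satisfies $|\mathbf a'|+K_x(\mathbf a,\mathbf a')\ge r_\sigma(\mathbf a)$ for all $\sigma\in\Sigma$, $\mathbf a$ and $\mathbf a'$. Monotonicity of $r_\sigma$ now gives (b). ∎

## Appendix D: Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* For $1\le j\le m$ put $\omega_j=\pi(2j-1)/(2m)$ and $c_j=1/\sin(\omega_j/2)$. Put $c_{m+1}=0$ and $c=\sum_jc_j=2m\gamma_m$. The estimate for $\gamma_m$ follows from $1/\sin y=1/y+O(1)$ on $(0,\pi/2)$.

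We construct the signs by Pólya's device of mixing triangular correlation functions. The $c_j$ decrease, so $p_n=n(c_n-c_{n+1})/c$ is a distribution on $\{1,\dots,m\}$. Draw $n$ from it. Cut the integers into intervals of $n$ points with a uniform random offset, and give each interval an independent fair sign. Let $v_i$ be the sign at $i$. Then $\langle v_i,v_{i'}\rangle=\varphi(|i-i'|)$, where $\varphi(i)=\sum_np_n(1-i/n)^+$. Thus
$$\varphi(0)=1,\qquad \varphi(i-1)-\varphi(i)=c_i/c\quad(1\le i\le m).$$

Now define unit vectors in $\mathbb R^{2m}$ by
$$\tilde v_i=\Big(\sqrt{c_j/c}\,\big(\cos\omega_ji,\ \sin\omega_ji\big)\Big)_{j\le m}.$$
Their inner products are $\tilde\varphi(|i-i'|)$, where $\tilde\varphi(i)=c^{-1}\sum_jc_j\cos\omega_ji$. For $1\le i\le m$ and $y=\omega_i/2$ we have $\sin^2(my)=1/2$, and so
$$\tilde\varphi(i-1)-\tilde\varphi(i)=\frac2c\sum_{j=1}^m\sin((2j-1)y)=\frac{2\sin^2(my)}{c\sin y}=\frac{c_i}c .$$
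Hence $\tilde\varphi=\varphi$ on $\{0,\dots,m\}$, and $\tilde v_i\mapsto v_i$ extends to an isometry of the spans. Put
$$\tilde w_s=\Big(\frac{\sqrt{c\,c_j}}{2m}\big(-\sin\omega_j(s-\tfrac12),\ \cos\omega_j(s-\tfrac12)\big)\Big)_{j\le m}.$$
Then $\|\tilde w_s\|=\gamma_m$, and
$$\langle\tilde w_s,\tilde v_i-\tilde v_{i-1}\rangle=\frac1m\sum_{j=1}^m\cos\omega_j(i-s)=\mathbb I\{i=s\}.$$
Project $\tilde w_s$ onto the span of the $\tilde v_i$ and apply the isometry to obtain $w_s$. ∎

*Proof of Lemma 4.* Let $n=\lfloor m/\log m\rfloor$ and $\beta_j=\frac1{j-1/2}-\frac1n$ for $1\le j\le n$. Then $\beta:=\sum_j\beta_j=\log n+O(1)$. Let $\mathcal S=\{n,\dots,m-n\}$, and set
$$\mu_s(s+j)=\nu_s(s+1-j)=\beta_j/\beta .$$
Extend $(v_i)$ by zero to all integers, and put $z_s=\sum_j\beta_j(v_{s+j}-v_{s+1-j})$. This is a convolution whose Fourier multiplier has modulus
$$\Big|\sum_{k\text{ odd},\ 0<k<2n}\Big(1-\frac k{2n}\Big)\frac4k\sin\frac{k\omega}2\Big|.$$
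The sum is a Fejér mean of the function $\pi\,\mathrm{sgn}(\sin y)$ at $y=\omega/2$, so its modulus is at most $\pi$. Parseval's identity gives $\sum_s\|z_s\|^2\le\pi^2m$. Hence some $s\in\mathcal S$ has
$$\frac{\|z_s\|}\beta\le\delta_m:=\frac\pi\beta\sqrt{\frac m{m-2n+1}}=\frac{\pi+o(1)}{\log m}.\qquad ∎$$

## Appendix E: Proof of Theorem 3, Upper Bounds

We bound $R_x(\mathbf d)$ in terms of $\Gamma=\Gamma(\mathbf d)$ for every $\mathbf d\neq\mathbf 0$. In each case we then apply Theorem 1 and let $\epsilon\to0$, using $\Gamma((1-\epsilon)\mathbf d)\ge(1-\epsilon)\Gamma(\mathbf d)$. The schedules do not depend on $\epsilon$.

**Lemma 5.** *Let $\theta,\gamma>0$. Suppose that $\|w\|\le\gamma\theta$ and $\langle w,x_l(a)-x_l(0)\rangle=\min(a,\theta)$ for all $l$ and $a$. Then for every $y\in[0,1]$,*
$$R_x(\mathbf d)\ge y\min\big(\Gamma,\ \theta\sqrt{\Gamma/\kappa}\big)-y^2\gamma^2\theta^2/\kappa .$$

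*Proof.* For every $z$ we have $\frac\kappa4\|z\|^2\ge y\langle w,z\rangle-y^2\|w\|^2/\kappa$. Apply this in (3), and use $y\min(a_l',\theta)\le a_l'$. We get
$$R_x(\mathbf d)\ge y\sum_l\min(d_l,\theta)-y^2\gamma^2\theta^2/\kappa .$$
Let $k$ be the size of $S=\{l:d_l>\theta\}$. By (1),
$$\sum_l\min(d_l,\theta)\ge\theta k+(\Gamma-\kappa k^2)^+ .$$
The right side is concave in $k$ on $[0,\sqrt{\Gamma/\kappa}]$ and increasing afterwards. So it is at least $\min(\Gamma,\theta\sqrt{\Gamma/\kappa})$. ∎

**(a)** Let all the $x_l(a)$ be independent fair signs. Then $K_x(\mathbf a,\mathbf a')=\frac\kappa2\,\#\{l:a_l\ne a_l'\}$, and hence
$$R_x(\mathbf d)\ge\sum_l\min(d_l,\kappa/2). \tag{9}$$
Taking $S=\{l:d_l>\kappa/2\}$ in (1) shows that $\Gamma\le2L\,R_x(\mathbf d)$. This map depends on neither $\alpha$ nor $\sigma$, so $\rho_L(\emptyset)\le2L$.

**(b)** Put
$$m=\lceil2\log_2L\rceil+1,\qquad p=1/\gamma_m,\qquad \gamma^2=\gamma_m^2/(1-p),\qquad \bar\rho=4\gamma^2 .$$
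Then $\bar\rho\sim(\frac2\pi\log\log L)^2$. Take $L$ so large that $\gamma_m\ge2$ and $\bar\rho+1<L$.

Given $\theta_1>0$, set $\theta_0=0$ and $\theta_i=2^{i-1}\theta_1$ for $1\le i\le m$. With the signs of Lemma 3, let $v(\theta_i)=v_i$. Extend $v$ linearly between these points, and as a constant beyond $\theta_m$. Let $\mathcal E$ be an independent event of probability $1-p$. On $\mathcal E$ let $x_l(a)=v(a)$ for every $l$. Off $\mathcal E$ use the map of part (a). We claim that
$$R_x(\mathbf d)\ge\Gamma/\bar\rho\quad\text{if}\quad\Gamma<\kappa\quad\text{or}\quad\theta_1\le\sqrt{\kappa\Gamma}\le L^2\theta_1 . \tag{10}$$

If $\Gamma<\kappa$, the minimum in (1) is at $S=\emptyset$. So $\Gamma=|\mathbf d|$ and every $d_l<\kappa$. As in (9),
$$R_x(\mathbf d)\ge\sum_l\min(d_l,p\kappa/2)\ge p\Gamma/2\ge\Gamma/\bar\rho .$$

In the other case, choose $s$ with $\frac12\sqrt{\kappa\Gamma}\le\theta_s\le\sqrt{\kappa\Gamma}$. By Lemma 3, the variable
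$$w=\frac{\mathbb I\{\mathcal E\}}{1-p}\sum_{i\le s}(\theta_i-\theta_{i-1})w_i$$
satisfies the hypotheses of Lemma 5 with $\theta=\theta_s$. Taking $y=\sqrt{\kappa\Gamma}/(2\gamma^2\theta_s)\le1$ gives $R_x(\mathbf d)\ge\Gamma/(4\gamma^2)$. This proves (10).

If the nodes know $\sigma$, use the constant schedule with $\theta_1=\kappa$. Since $\Gamma\le\kappa L^2$, (10) applies to every $\mathbf d$. Hence $\rho_L(\{\sigma\})\le\bar\rho$.

If the nodes know $\alpha$, let $x^t$ be the map with $\theta_1=1/(Lt)$. This does not involve $\sigma$. When $\kappa\le\Gamma\le\kappa L^2$, we have $\Gamma/L\le\sqrt{\kappa\Gamma}\le\Gamma$. So, for every $\mathbf d$ and $\sigma$, (10) applies for all $t\in[1/\Gamma,L/\Gamma]$. Apply Theorem 1 with $r(t)=(\Gamma/\bar\rho)\,\mathbb I\{t\ge1/\Gamma\}$ and $T$ slightly larger than $(\bar\rho+1)/\Gamma$. This gives $\rho_L(\{\alpha\})\le\bar\rho+1$.

**(c)** Let $x_l^t(a)=2\min(a/\theta,1)-1$ with $\theta=\sqrt{\kappa/t}$. Lemma 5 applies with $w=\theta/2$ and $\gamma=1/2$. Put $\tau=\Gamma t$ and $y=\min(2\tau,1)$. Then $R_{x^t}(\mathbf d)\ge\Gamma f(\tau)$, where
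$$f(\tau)=\begin{cases}\tau,&0\le\tau\le\frac12,\\ 1-\frac1{4\tau},&\frac12\le\tau\le1,\\ \tau^{-1/2}-\frac1{4\tau},&\tau\ge1.\end{cases}$$
Since $\int_0^2f=2\sqrt2-\frac{11}8-\frac12\log2>1.1$, Theorem 1 applies with $T=2/\Gamma$. ∎

## Appendix F: Proof of Theorem 3, Lower Bounds

In each part, consider a scheme for which the supremum in (2) is a finite number $\rho$. We use the following fact:
$$\text{if }k\text{ coordinates of }\mathbf a\text{ are at least }2\kappa k,\text{ then }\Gamma(\mathbf a)\ge\kappa k^2 . \tag{11}$$
Indeed, a set $S$ of size $j<k$ has value at least $\kappa j^2+2\kappa k(k-j)\ge\kappa k^2$ in (1).

**(a)** Apply Theorem 2 with $\Sigma=(0,\infty)$ and $r_\sigma(\mathbf d)=\Gamma(\mathbf d)\,\mathbb I\{\min_l d_l\ge\lambda\}/\rho$ to obtain a signal map $x$. Fix a large $m$ and $A\ge\max(2L,\lambda)$. Apply Lemma 4 to the vectors $v_i=L^{-1}\sum_lx_l(A^{2i})$ to obtain $s$. Choose $\sigma$ so that $\kappa=A^{2s+1}$.

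Let $a_l=A^{2I_l}$ and $a'_l=A^{2J_l}$, where all the $I_l\sim\mu_s$ and $J_l\sim\nu_s$ are independent. Then $\Gamma(\mathbf a)\ge\kappa L^2$ by (11), and $|\mathbf a'|\le\kappa L/A$.

As a function of $(\mathbf a,\mathbf a')$, the sum $\sum_l(x_l(a_l)-x_l(a'_l))$ consists of $2L$ independent Hilbert space valued terms, each of norm at most one. Its mean has norm at most $L\delta_m$. So its expected squared norm is at most $L^2\delta_m^2+2L$. Averaging the inequality $\Gamma(\mathbf a)/\rho\le|\mathbf a'|+K_x(\mathbf a,\mathbf a')$ and dividing by $\kappa$ gives
$$\frac{L^2}\rho\le\frac LA+\frac{L^2\delta_m^2}4+\frac L2 .$$
Letting $A,m\to\infty$ yields $\rho\ge2L$.

**(b)** Increasing $\lambda$ shrinks $\mathcal C$, so we may assume $\lambda>0$. Fix any $\kappa_0>0$ and a large $L$. Put
$$A=\log L,\qquad m=\Big\lfloor\frac{\log L}{6\log A}\Big\rfloor,\qquad\lambda_i=\kappa_0L^{2/3}A^{2i},\qquad\zeta=\frac3A+\frac14\Big(\delta_m+\frac1A\Big)^2 .$$
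Then $A^{2m}\le L^{1/3}$ and $\log m\sim\log\log L$. Hence $1/\zeta\sim(\frac2\pi\log\log L)^2$.

*Step 1: operating points that the nodes cannot distinguish.* For $1\le s<m$ define
$$L_s=\begin{cases}L^{2/3}A^{2s+1},&I=\{\sigma\},\\ LA^{-2s-1},&I=\{\alpha\},\end{cases}\qquad\kappa_s=\frac{A\lambda_s}{L_s},\qquad G_s=\kappa_sL_s^2=A\lambda_sL_s .$$
In both cases $L^{2/3}\le L_s\le L$. For large $L$ we also have $\lambda_1>\lambda$, $A\ge4$ and $\lambda L\le G_s/A$. For an integer $n$, let
$$h_s=\frac{nG_s\zeta}{1-1/A}.$$
If $I=\{\sigma\}$, then $\kappa_s=\kappa_0$ for all $s$. If $I=\{\alpha\}$, then $G_s=\kappa_0L^{5/3}$, so $h_s$ does not depend on $s$. In either case, the local rules at the operating point $(h,\kappa)=(h_s,\kappa_s)$ are the same for all $s$.

For these rules put $U_l(a)=(u_{k,l}(a))_{k\le n}$. Regard it as a vector in $\mathbb R^n$ with norm $\|z\|^2=n^{-1}\sum_kz_k^2$. Apply Lemma 4 to
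$$v_i=\frac1L\sum_lE[U_l(\lambda_i)].$$
Some index $s$ is selected for infinitely many $n$. Fix this $s$, let $n\to\infty$ along those values, and work at $(h_s,\kappa_s)$.

*Step 2: a random alternative.* Make each node *active* with probability $L_s/L$. At an active node put $(a_l,a'_l)=(\lambda_{I_l},\lambda_{J_l})$, with $I_l\sim\mu_s$ and $J_l\sim\nu_s$. At the other nodes put $a_l=a_l'=\lambda$. All these choices are independent of each other and of the streams. The law of $(\mathbf a,\mathbf a')$ has finite support and does not depend on $n$, and every $Q_{\mathbf a}$ is in $\mathcal C$.

The vectors $z_l=U_l(a_l)-U_l(a_l')$ are independent across nodes. They satisfy
$$\Big\|\sum_lE[z_l]\Big\|\le L_s\delta_m,\qquad\sum_lE\|z_l\|^2\le4L_s .$$
Let $L'$ be the number of active nodes. By Chebyshev's inequality, the event
$$\mathcal G=\Big\{|L'-L_s|\le L_s/A,\quad\Big\|\sum_lz_l\Big\|\le L_s(\delta_m+1/A)\Big\}$$
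has probability at least $1-5A^2/L_s$.

*Step 3: the delay.* On $\mathcal G$, each active node has $a_l\ge A^2\lambda_s=A\kappa_sL_s\ge2\kappa_sL'$. By (11),
$$\Gamma(\mathbf a)\ge(1-1/A)^2G_s .$$
Also $|\mathbf a'|\le\lambda L+2L_s\lambda_s\le3G_s/A$ on $\mathcal G$. Therefore, on $\mathcal G$,
$$C_n(\mathbf a,\mathbf a')\le nG_s\zeta=(1-1/A)h_s .$$
Apply Lemma 2 with $\epsilon=1/A$ to each of the finitely many pairs $(\mathbf a,\mathbf a')$. Since $C_n$ is nondecreasing, $N(\mathbf a)>n$ on $\mathcal G$, apart from an event whose probability tends to zero. It follows that
$$\rho\ge\limsup_n\frac{E[\Gamma(\mathbf a)N(\mathbf a)]}{h_s}\ge\Big(1-\frac{5A^2}{L^{2/3}}\Big)\frac{(1-1/A)^3}\zeta .$$
The right side does not depend on the scheme, and it is asymptotic to $(\frac2\pi\log\log L)^2$.

**(c)** Take $\kappa=1$, and set all coordinates after the second to zero. Consider the five vectors
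$$\mathbf a\in\{(1,0),\ (3,0),\ (0,1),\ (0,3),\ (3,3)\}.$$
Their values of $\Gamma$ are $1,1,1,1,4$. Let $V$ be the largest of the five random variables $\Gamma(\mathbf a)N(\mathbf a)/h$. Fix $\epsilon>0$. The following statements hold with probability tending to one.

Lemma 2 with $\mathbf a'=\mathbf 0$ gives, for $l\in\{1,2\}$ and $a\in\{1,3\}$,
$$\frac14\sum_{k\le Vh}\big(u_{k,l}(a)-u_{k,l}(0)\big)^2>(1-\epsilon)h .$$
The three squared differences of three numbers in $[-1,1]$ sum to at most $8$. Hence
$$\frac14\sum_{k\le Vh}\big(u_{k,l}(3)-u_{k,l}(1)\big)^2\le2(V-1+\epsilon)h .$$
Now apply Lemma 2 to $\mathbf a=(3,3)$ and $\mathbf a'=(1,1)$. Using $N(\mathbf a)\le Vh/4$ and $(y+z)^2\le2y^2+2z^2$, we get
$$1-\epsilon\le V/2+8(V-1+\epsilon).$$
So $V\ge\frac{18}{17}(1-\epsilon)$. By (7), each of the five variables exceeds $1-\epsilon$. Their average is therefore at least $\frac{86}{85}(1-\epsilon)$. Taking expectations and letting $\epsilon\to0$ gives $\rho\ge86/85$. ∎
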